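# Passive Matrix-Scheduled Control Stabilizes Almost Every Strictly Proper Multivariable Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what matrix-gain-scheduling of passive subcontrollers can achieve when the plant is not passive. The plant is linear and strictly proper, and no limit is prescribed for the size or switching rate of the scheduling matrices. Suppose the plant is minimal and its Markov parameter $CB$ is nonsymmetric with rank at least two, which is generic with two or more channels and states. Then any given minimal, strictly proper, passive subcontrollers can be scheduled to produce every closed-loop transition matrix allowed by Liouville's formula. Stabilization is possible exactly when the plant and subcontroller poles have a negative sum, so one suitably fast first-order lag suffices. Scheduled damping alone suffices if $CB+(CB)^{\mathsf T}$ also has at least two positive eigenvalues. For bounded Lipschitz time-varying data with uniformly nonsymmetric $CB$, a bank of lags approximates the disturbance-to-state map of any stabilizing linear controller. Conversely, for full-rank $B$ and $C$ with more states than channels, symmetry of $CB$ leaves an open set of dynamics that no passive controller stabilizes.

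## I. Introduction

Dissipativity theory [1], [2] certifies a feedback loop from energy inequalities satisfied by its parts. A passive controller, for example, can be connected safely to a poorly modeled passive plant. This guarantee appears to have a price. A controller without a source of energy is not expected to hold a general unstable plant, or to match an unconstrained design.

Gain-scheduling enlarges the set of available controllers while keeping the guarantee. Scalar scheduling signals were shown to preserve strict passivity in [3], [4], and were extended to quadratic supply rate (QSR) dissipativity in [5]. Moalemi and Forbes introduced scheduling matrices in [6]. In [7] they treated nonsquare QSR-dissipative subcontrollers through a pseudo-commutativity condition linking the input and output scheduling matrices. These works establish which inequalities survive scheduling. The benefit of matrices over scalars is illustrated by simulation, and the reach of the architecture is left undetermined.

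This paper shows that, for almost every strictly proper multivariable plant, passivity of the controller is no obstacle to stabilization. The simplest instance is

$$\dot z=-az+v(t)^{\mathsf T}y,\qquad u=-v(t)z,\qquad a>0. \tag{1}$$

This controller has one state and is passive for every $v(\cdot)$. Let $(A,B,C)$ be any square minimal plant for which $CB$ is nonsymmetric and has rank at least two. Then some periodic $v(\cdot)$ stabilizes the plant if and only if $a>\operatorname{tr}A$. There is no condition on the plant order, the zeros, or the number of unstable poles.

The closest earlier results concern other feedback structures. A trace condition governs vibrational control [8] and stabilization by rotation [9], where the state matrix is modified directly. Brockett's problem [10], [11], [12] concerns time-varying output gains with no passivity constraint. Stabilization by stable time-invariant controllers of least gain is studied in [13]. Here the controller acts only through the given sensors and actuators, and it remains passive.

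Several tools are borrowed. Lie saturates, and the isolation of parts of a drift by conjugation, are due to Jurdjevic and Kupka [14]. Controllability is deduced from a small embedded special linear group in [15]. The approximation of Lie brackets by fast inputs is classical [16]. The new step is a bracket identity showing that asymmetry of $CB$ undoes the pseudo-commutativity constraint. The contributions are the following.

1. An exact description of the closed-loop transition matrices obtainable from given strictly proper subcontrollers, when $CB$ is nonsymmetric with rank at least two. This yields an exact stabilizability test and the optimal decay rate.
2. Stabilization by positive semidefinite static gains, when $CB$ is nonsymmetric and its symmetric part has at least two positive eigenvalues.
3. Recovery of the disturbance-to-state performance of unconstrained linear controllers, for time-varying plants with uniformly nonsymmetric $CB$.
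4. A converse for symmetric $CB$, and the sharp order of the schedule size needed near a class of plants that passive control cannot stabilize.

Section II fixes notation and Section III describes the architecture. Section IV proves the main theorems, Section V examines their limits, and Section VI applies them to a manipulator. Section VII concludes. Supporting lemmas are in the Appendix.

## II. Preliminaries

### A. Notation

The identity matrix is $I$, and $\|\cdot\|$ is the Euclidean or induced norm. The bracket is $[X,X']=XX'-X'X$. The real $\nu\times\nu$ matrices of unit determinant and of zero trace form $SL(\nu)$ and $\mathfrak{sl}(\nu)$, respectively. A triple is *minimal* if it is controllable and observable. A family of matrices is *irreducible* if its only common invariant subspaces are zero and the whole space. A linear system is *exponentially stable*, with decay rate $\alpha>0$, if its transition matrix satisfies $\|\Psi(t,\tau)\|\le \text{const}\cdot e^{-\alpha(t-\tau)}$ for $t\ge\tau\ge0$.

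### B. Definitions

**Definition 1 (QSR-Dissipativity [2]).** A causal system with input $u_c$ and output $y_c$ is QSR-dissipative if there is a storage function $V\ge0$ such that, along every trajectory and for every $T\ge0$,

$$\int_0^T\left(y_c^{\mathsf T}Qy_c+2y_c^{\mathsf T}Su_c+u_c^{\mathsf T}Ru_c\right)dt\ \ge\ V(T)-V(0).$$

It is called *$S$-passive* if this holds with $Q=0$ and $R=0$.

Ordinary passivity is the case $S=I$. Every QSR-dissipative system with $Q\preceq0$ and $R\preceq0$ is $S$-passive. This includes the nonsquare subcontrollers synthesized in [7].

**Definition 2 (Saturate, cf. [14]).** For $\mathcal F\subset\mathbb R^{\nu\times\nu}$, let $\mathcal R$ consist of the pairs

$$\left(e^{t_kF_k}\cdots e^{t_1F_1},\ t_1+\dots+t_k\right),\qquad F_j\in\mathcal F,\quad t_j\ge0.$$

Its closure $\overline{\mathcal R}$ is a semigroup in which matrices multiply and durations add. Define

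$$\mathcal W=\{(X,\tau):(e^{tX},t\tau)\in\overline{\mathcal R}\ \ \forall t\ge0\},\qquad \mathfrak g=\{X:(X,0),(-X,0)\in\mathcal W\}.$$

The set $\mathcal W$ is a closed cone containing $(F,1)$ for $F\in\mathcal F$, and it is convex by the Lie product formula. By the commutator formula, $\mathfrak g$ is a Lie algebra. If $g$ is a product of exponentials of elements of $\mathfrak g$, then $(X,\tau)\mapsto(gXg^{-1},\tau)$ preserves $\mathcal W$. Dividing $(F+rX,1)$ by $r\to\infty$ shows that

$$F+rX\in\mathcal F\ \ \forall r\ge0\quad\Longrightarrow\quad (X,0)\in\mathcal W. \tag{2}$$

## III. Matrix-Gain-Scheduling Architecture

Consider the plant

$$\dot x=Ax+Bu,\qquad y=Cx, \tag{3}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^\ell$. Fix a nonzero $S\in\mathbb R^{m\times\ell}$ and define

$$\hat C=SC,\qquad M=SCB.$$

As in [7], $N\ge1$ linear time-invariant (LTI) $S$-passive subcontrollers are connected in parallel:

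$$\dot z_i=A_iz_i+B_iu_i,\quad y_i=C_iz_i+D_iu_i,\quad u_i=\Phi_{u,i}(t)y,\quad u=-\sum_{i=1}^N\Phi_{y,i}(t)y_i. \tag{4}$$

### A. Scheduling Matrix Properties

**Definition 3 (Schedule).** A schedule $\Phi$ is a bounded, piecewise constant choice of the matrices in (4), as functions of time, that satisfies the pseudo-commutativity condition of [7],

$$\Phi_{y,i}^{\mathsf T}(t)S=S\Phi_{u,i}(t). \tag{5}$$

Condition (5) gives $-u^{\mathsf T}Sy=\sum_i y_i^{\mathsf T}Su_i$. Hence the controller $y\mapsto-u$ is $S$-passive for every schedule, however large. The matrices satisfying (5) form a linear space.

### B. Scheduling Matrix Construction

For any $f\in\mathbb R^\ell$ and $v\in\mathbb R^m$, condition (5) is satisfied by

$$\Phi_{u,i}=fv^{\mathsf T}S,\qquad \Phi_{y,i}=vf^{\mathsf T}S^{\mathsf T}. \tag{6}$$

A *lag* is the subcontroller $(A_i,B_i,C_i,D_i)=(-a,\ f^{\mathsf T}S^{\mathsf T}S,\ Sf,\ 0)$, where $a>0$ and $\|Sf\|=1$. It is $S$-passive with storage $z_i^2$. Under (6) it becomes (1), with $Sy$ in place of $y$.

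The closed-loop state $(x,z_1,\dots,z_N)$ has dimension $\nu$. When every $D_i$ is zero, the closed-loop matrix is

$$F_0+X(\Phi),\qquad F_0=\operatorname{diag}(A,A_1,\dots,A_N).$$

The only nonzero blocks of $X(\Phi)$ are the off-diagonal blocks $-B\Phi_{y,i}C_i$ and $B_i\Phi_{u,i}C$. Thus $X(\Phi)$ is traceless and linear in $\Phi$.

Suppose (6) is applied to subcontroller $i$ and the other scheduling matrices are zero. Then $X(\Phi)$ equals

$$X_v=bq_v-p_vc. \tag{7}$$

Here the column $p_v$ and row $q_v$ are $Bv$ and $v^{\mathsf T}\hat C$ in the $x$ coordinates. The column $b$ and row $c$ are $B_if$ and $f^{\mathsf T}S^{\mathsf T}C_i$ in the $z_i$ coordinates. All other entries are zero, so

$$q_vb=0,\qquad cp_v=0,\qquad q_vp_w=\mu_{vw}:=v^{\mathsf T}Mw. \tag{8}$$

## IV. Main Contribution

Three cases are treated.

- Case 1: the subcontrollers are given and strictly proper.
- Case 2: the subcontrollers are given and stable, and one has feedthrough.
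- Case 3: the plant is time-varying and the subcontrollers are lags.

### A. Case 1: All Subcontrollers are Strictly Proper

In (7), passivity ties the sensing term $bq_v$ to the actuation term $p_vc$. The first lemma separates them.

**Lemma 1.** *Suppose $cb=1$, and let $\kappa=v^{\mathsf T}(M-M^{\mathsf T})w$. Then*

$$3\kappa\,p_vc=\mu_{vv}X_w-(\kappa+\mu_{vw})X_v-[[X_v,X_w],X_v]. \tag{9}$$

*If $M\ne M^{\mathsf T}$, the Lie algebra generated by the matrices (7) contains $p_vc$ and $bq_v$ for every $v$.*

*Proof.* By (8), $X_vX_w=-\mu_{vw}bc-p_vq_w$. Therefore

$$H:=[X_v,X_w]=-\kappa\,bc-p_vq_w+p_wq_v.$$

Using (8) again,

$$HX_v=-\kappa\,bq_v+\mu_{wv}p_vc-\mu_{vv}p_wc,\qquad X_vH=-\mu_{vv}bq_w+\mu_{vw}bq_v+\kappa\,p_vc.$$

Subtracting, and substituting $bq_v=X_v+p_vc$, gives (9). Hence $p_vc$ lies in the Lie algebra for every $v\notin\ker(M-M^{\mathsf T})$. Such vectors span $\mathbb R^m$, and $p_v$ is linear in $v$. The claim for $bq_v$ follows from (7). ∎

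**Theorem 1.** *Let $(A,B,SC)$ be minimal, with $M\ne M^{\mathsf T}$ and $\operatorname{rank}M\ge2$. Let each subcontroller be $S$-passive and of positive order, with $D_i=0$ and $(A_i,B_i,S^{\mathsf T}C_i)$ minimal. For every $T>0$, the closed-loop transition matrices $\Psi(T,0)$ produced by schedules are exactly the real matrices with*

$$\det\Psi(T,0)=e^{T\operatorname{tr}F_0}. \tag{10}$$

*Consequently, an exponentially stabilizing schedule exists if and only if*

$$\operatorname{tr}A+\sum_{i=1}^N\operatorname{tr}A_i<0. \tag{11}$$

*The best decay rate is then $|\operatorname{tr}F_0|/\nu$, and it is attained by a periodic schedule of any prescribed period.*

*Proof.* Necessity of (10) is Liouville's formula. For sufficiency, Lemma 4 in the Appendix will be applied to $\mathcal F=\{F_0+X(\Phi)\}$. By (2) and linearity, every $X(\Phi)$ belongs to $\mathfrak g$.

The system $(A_i,B_i,S^{\mathsf T}C_i)$ is passive and minimal. The positive real lemma [17] gives $P_i\succ0$ with $P_iB_i=C_i^{\mathsf T}S$. The nonzero part of $c$ is therefore $(P_iB_if)^{\mathsf T}$. It vanishes if $B_if=0$, and otherwise $f$ can be scaled so that $cb=1$. By Lemma 1, the Lie algebra generated by the $X(\Phi)$ contains $p_vc$ and $bq_v$ for every $v$ and every such pair $(i,f)$.

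Fix one pair. Since $\operatorname{rank}M\ge2$, there are $v_1,v_2,w_1,w_2$ with $q_{w_j}p_{v_k}=\delta_{jk}$. Let $Y$ have the basis $p_{v_1},p_{v_2},b$, and let $Z$ be the common kernel of the dual rows $q_{w_1},q_{w_2},c$. The matrices $p_{v_k}c$ and $bq_{w_k}$ vanish on $Z$. On $Y$ they are the elementary matrices $E_{13},E_{23},E_{31},E_{32}$, which generate $\mathfrak{sl}(3)$.

It remains to check irreducibility. Let $\mathcal V\ne\{0\}$ be invariant under $\mathcal F$. Then it is invariant under $F_0$ and under every $p_vc$ and $bq_v$. The matrix $F_0$, with all columns $p_v,b$ as inputs and all rows $q_v,c$ as outputs, is a direct sum of minimal systems. By observability, some $q_v$ or some $c$ is nonzero on $\mathcal V$.

If some $c$ is nonzero on $\mathcal V$, then $\mathcal V$ contains every $p_w$. Since $M\ne0$, some $q_v$ is then nonzero on $\mathcal V$ as well. In either case, $\mathcal V$ contains every $b$, and hence every $p_w=(p_wc)b$. Controllability gives $\mathcal V=\mathbb R^\nu$.

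By Lemma 4, a positive multiple of any matrix satisfying (10) is attained at time $T$. Its determinant forces the multiple to be one. Finally, every schedule satisfies $\|\Psi(t,0)\|\ge e^{t\operatorname{tr}F_0/\nu}$. This rate is attained by repeating a schedule with $\Psi(T,0)=e^{T\operatorname{tr}F_0/\nu}I$. ∎

**Corollary 1.** *Let $n\ge2$ and $\operatorname{rank}S\ge2$. For every $(A,B,C)$ outside a proper algebraic subset, and every $a>\max\{0,\operatorname{tr}A\}$, a single periodically scheduled lag stabilizes (3) with decay rate $(a-\operatorname{tr}A)/(n+1)$.*

*Proof.* Each plant hypothesis of Theorem 1 fails only on a proper algebraic subset. ∎

### B. Case 2: One Subcontroller has Feedthrough

Feedthrough enters the closed loop quadratically, so its effect cannot be reversed by changing the sign of the schedule. Pure damping is considered first.

**Lemma 2.** *Let $(A,B,\hat C)$ be minimal and $M\ne M^{\mathsf T}$. Suppose $M+M^{\mathsf T}$ has at least two positive eigenvalues, counted with multiplicity. For all $T,\epsilon>0$, there is a piecewise constant $v$ such that*

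$$\dot x=\left(A-Bv(t)v(t)^{\mathsf T}\hat C\right)x \tag{12}$$

*satisfies $\|\Psi(T,0)\|<\epsilon$.*

*Proof.* First consider the auxiliary family

$$\mathcal F=\{A-BK\hat C:K+K^{\mathsf T}\succ0\}.$$

A subspace invariant under $\mathcal F$ is invariant under $A$ and every $BK\hat C$. It either lies in $\ker\hat C$ or contains the range of $B$. By minimality, $\mathcal F$ is irreducible.

The matrices $W\in\mathbb R^{m\times2}$ with $W^{\mathsf T}(M+M^{\mathsf T})W\succ0$ form a nonempty open set. The nonzero polynomial $W^{\mathsf T}(M-M^{\mathsf T})W$ cannot vanish throughout it. After normalization, there is thus a $W$ with

$$M_W:=W^{\mathsf T}MW=I+\kappa J,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\kappa\ne0.$$

Let $Y$ have the columns of $BW$ as its basis, and let $Z=\ker W^{\mathsf T}\hat C$. Write $\iota(H)=\operatorname{diag}(H,0)$ on $Y\oplus Z$. Since $BWLW^{\mathsf T}\hat C=\iota(LM_W)$, (2) gives

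$$(-\iota(LM_W),0)\in\mathcal W\quad\text{whenever }L+L^{\mathsf T}\succeq0. \tag{13}$$

Taking $L=\pm J$ shows that $\iota(J-\kappa I)\in\mathfrak g$. Taking $L=M_W^{\mathsf T}$ shows that $(-\iota(I),0)\in\mathcal W$. Given $t\ge0$, choose an integer $k$ with $r=-2\pi k\kappa-t\ge0$. Then

$$e^{t\iota(I)}=e^{2\pi k\,\iota(J-\kappa I)}e^{-r\iota(I)},$$

so $\iota(I)\in\mathfrak g$. For any $H$ and large $\lambda$, the matrix $L=\lambda M_W^{\mathsf T}-HM_W^{-1}$ is allowed in (13), and

$$-LM_W=H-\lambda(1+\kappa^2)I.$$

Hence $\iota(H)\in\mathfrak g$ for every $H$, and Lemma 4 applies.

Let $w$ be the first column of $W$, so that $w^{\mathsf T}Mw=1$. By Lemma 4, a piecewise constant $K(t)$ steers any given $x_0\ne0$ to a multiple of $Bw$ in time $T/(2n)$. Along that trajectory, let $\hat y=\hat Cx$ and define

$$v=\frac{K\hat y}{(\hat y^{\mathsf T}K\hat y)^{1/2}}\quad\text{if }\hat y\ne0,\qquad v=0\quad\text{otherwise}.$$

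This function of time is bounded and measurable, and $vv^{\mathsf T}\hat y=K\hat y$. The same trajectory therefore solves (12).

Let $\overline{\mathcal R}_d$ be the closed semigroup of Definition 2 for (12). It contains the pairs generated by bounded measurable $v$, by approximation with step functions.

It also contains $(\Pi,0)$, where $\Pi=I-Bww^{\mathsf T}\hat C$ is a projection with $\Pi Bw=0$. To see this, apply $v=w/\delta$ for a time $\delta$. Without $A$, the transition matrices $\Pi+e^{-t/\delta^2}(I-\Pi)$ are uniformly bounded, and the final one tends to $\Pi$ as $\delta\to0$. By Lemma 5, restoring $A$ changes it by $O(\delta)$.

Set $\Theta_0=I$. If $\Theta_k\ne0$, choose a nonzero vector in its range and steer it to a multiple of $Bw$ using (12). Call the transition matrix $\Psi_k$. Then $\Theta_{k+1}=\Pi\Psi_k\Theta_k$ has smaller rank than $\Theta_k$.

After at most $n$ steps, $(0,T')\in\overline{\mathcal R}_d$ for some $T'\le T/2$. Thus piecewise constant functions $v$ of duration less than $T$ give arbitrarily small transition matrices. Setting $v=0$ for the remaining time completes the proof. ∎

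**Theorem 2.** *Let the plant satisfy the hypotheses of Lemma 2. Suppose each subcontroller is static or has $A_i$ Hurwitz, and $f^{\mathsf T}S^{\mathsf T}D_1f>0$ for some $f$. For every $T>0$, some $T$-periodic schedule makes the closed loop exponentially stable. If all subcontrollers are static, any decay rate can be achieved.*

*Proof.* Scale $f$ so that $f^{\mathsf T}S^{\mathsf T}D_1f=1$, and apply (6) to the first subcontroller only. The closed-loop matrix is $F_0+X_v-p_vq_v$. Its average over $v$ and $-v$ is

$$\operatorname{diag}(A-Bvv^{\mathsf T}\hat C,\ A_1,\dots,A_N).$$

Take $v$ and $\Psi$ from Lemma 2, and alternate the sign of $v$ rapidly. By the Lie product formula, the closed-loop transition matrix approaches $\operatorname{diag}(\Psi(T,0),e^{TA_1},\dots,e^{TA_N})$. For $\epsilon<1$, this limit has spectral radius less than one. If there are no controller states, its norm is less than the arbitrary number $\epsilon$. Periodic repetition gives both claims. ∎

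### C. Case 3: The Plant is Time-Varying

Now let

$$\dot x=A(t)x+B(t)u+d,\qquad y=C(t)x,\qquad \inf_{t\ge0}\|M(t)-M(t)^{\mathsf T}\|=\kappa_0>0, \tag{14}$$

where $d$ is a disturbance and $A,B,C$ are bounded and Lipschitz in $t$. The subcontrollers are $N$ lags with a common $a>0$. For lag $i$, the column $b_i$ and row $c_i$ in (7) are unit coordinate vectors. Write $X(\Phi;t)$ for $X(\Phi)$ formed with the plant matrices at time $t$.

Call a bounded matrix function $\Delta(t)$ *reproducible* if, for small $h>0$, there are products

$$\Omega_h(t)=e^{X(\Phi_k;t)}\cdots e^{X(\Phi_1;t)}=I+h\Delta(t)+o(h),\qquad \sum_j\|\Phi_j\|=o(1). \tag{15}$$

The $\Phi_j$ satisfy (5) and may depend on $t$ and $h$. The number of factors must be bounded, and both estimates must hold uniformly in $t$ as $h\to0$.

**Lemma 3.** *Under (14), every traceless function*

$$\Delta(t)=\begin{bmatrix}BL_0\hat C&BL_1\\L_2\hat C&L_3\end{bmatrix}$$

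*with bounded $L_j(t)$ is reproducible. The product $\Omega_h(t)$ requires only the matrices at time $t$ and their uniform bounds.*

*Proof.* Reproducible functions are closed under addition, by concatenation. They are closed under multiplication by a bounded scalar function $\phi(t)$, by using $\Omega_{|\phi|h}^{\operatorname{sign}\phi}$, or $I$ where $\phi=0$. Inverse products are available because $-\Phi$ also satisfies (5).

They are closed under brackets as well. If $\Omega$ and $\Omega'$ are the products for $\Delta$ and $\Delta'$ with parameter $\sqrt h$, then

$$\Omega\Omega'\Omega^{-1}\Omega'^{-1}-I=[\Omega-I,\Omega'-I]\,\Omega^{-1}\Omega'^{-1}=h[\Delta,\Delta']+o(h).$$

For bounded $v(t)$, the function $b_iq_v-p_vc_i$ is reproducible with one factor. Choose unit vectors $v(t),w(t)$ with $v^{\mathsf T}(M-M^{\mathsf T})w\ge\kappa_0$. For any bounded $v'(t)$, the same inequality holds with $v'+\gamma v$ in place of $v$, provided the constant $\gamma$ is large. Applying (9) to both vectors and subtracting shows that $p_{v'}c_i$ is reproducible. So is $b_iq_{v'}$.

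For arbitrary bounded $v,w$,

$$[b_iq_w,p_vc_j]=\mu_{wv}b_ic_j-\delta_{ij}p_vq_w.$$

Since $\|M\|\ge\kappa_0/2$, there are bounded $v,w$ with $\mu_{wv}=1$. Thus $b_ic_j$ is reproducible for $i\ne j$, and so is $[b_ic_j,b_jc_i]=b_ic_i-b_jc_j$. The case $i=j=1$ gives $p_vq_w-\mu_{wv}b_1c_1$.

All these functions are traceless. A combination of them with bounded coefficients differs from $\Delta$ by a multiple of $b_1c_1$. That multiple is $\operatorname{tr}\Delta=0$. Every choice above was made pointwise in $t$. ∎

Consider any reference controller of order $r\ge0$, not necessarily passive or stable,

$$\dot\zeta=A_K(t)\zeta+B_K(t)Sy,\qquad u=C_K(t)\zeta+D_K(t)Sy. \tag{16}$$

Let $F_K(t)$ be the closed-loop matrix of (14) and (16).

**Theorem 3.** *Suppose (16) has bounded Lipschitz matrices and exponentially stabilizes (14). Let*

$$N>r,\qquad Na>\sup_{t\ge0}\left(\operatorname{tr}A(t)-\operatorname{tr}F_K(t)\right).$$

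*For every $\epsilon>0$, some schedule of the $N$ lags exponentially stabilizes (14), with a map $d\mapsto x$ within $\epsilon$ of the reference map in the induced $\mathcal L_2$ norm. The schedule depends causally on the matrices in (14) and (16). It is periodic when they are constant.*

*Proof.* Define

$$F(t)=\operatorname{diag}\left(F_K(t),-\lambda(t)I_{N-r}\right),\qquad \lambda=\frac{Na-\operatorname{tr}A+\operatorname{tr}F_K}{N-r}.$$

Since $\inf\lambda>0$, the system with matrix $F$ is exponentially stable. Its map $d\mapsto x$ is the reference map. Moreover, $\operatorname{tr}F=\operatorname{tr}F_0$, and $\Delta=F-F_0$ has the form in Lemma 3.

Fix a small $h$ and let $t_j=jh$. Divide $[t_j,t_j+h^2)$ into one subinterval for each factor of $\Omega_h(t_j)$, all of equal length. On each, apply the corresponding matrices from (15), divided by that length. Use zero scheduling matrices on $[t_j+h^2,t_{j+1})$. This defines a bounded causal schedule, which can be taken periodic for constant data.

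On $[t_j,t_j+h^2)$, the drift and the variation of $B,C$ form a perturbation whose norm has integral $O(h^2)$. By (15) and Lemma 5,

$$\Psi(t_{j+1},t_j)=\left(I+hF_0(t_j)+O(h^2)\right)\left(\Omega_h(t_j)+O(h^2)\right)=I+hF(t_j)+o(h),$$

uniformly in $j$. Also, $\Psi(t,\tau)=I+o(1)$ for $t_j\le\tau\le t\le t_{j+1}$. The transition matrix $\Psi_F$ of $F$ satisfies the same two estimates. Telescoping over $O(1/h)$ intervals shows that

$$\rho_h(s):=\sup_{\tau\ge0}\|\Psi(\tau+s,\tau)-\Psi_F(\tau+s,\tau)\|$$

tends to zero uniformly for $s$ in bounded intervals.

Choose $L$ with $\|\Psi_F(\tau+L,\tau)\|\le1/4$ for all $\tau$. For small $h$, $\|\Psi(\tau+L,\tau)\|\le1/2$. The scheduled loop is therefore exponentially stable, with constants independent of $h$. Dominated convergence gives $\int_0^\infty\rho_h(s)\,ds\to0$. By Young's inequality, this integral bounds the norm of the difference between the two maps. ∎

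The number of lags does not depend on $\epsilon$. The theorem compares state responses only. The input $u$ is in general large and oscillatory, and sensor noise is not included.

## V. Discussion

The energy used by the controller comes from the plant. The Hermitian part of $\hat C(\mathrm j\omega I-A)^{-1}B$ equals $(M-M^{\mathsf T})/(2\mathrm j\omega)+O(\omega^{-2})$. It is indefinite at high frequency whenever $M\ne M^{\mathsf T}$. This section examines what happens when the asymmetry or the scheduling is removed.

### A. The Markov Parameter is Symmetric

**Theorem 4.** *Fix $B$ and $C$ with $\operatorname{rank}B=\operatorname{rank}SC=m<n$. The following are equivalent.*

1. *$M\ne M^{\mathsf T}$.*
2. *For every $A$ with $(A,B,SC)$ minimal, a periodically scheduled bank of lags exponentially stabilizes (3).*
3. *For every such $A$, some $S$-passive controller with a fixed initial state gives $x(t)\to0$ for all $x(0)$. The controller may be nonlinear and time-varying.*

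*If $M=M^{\mathsf T}$, the property in statement 3 fails on a nonempty open set of matrices $A$.*

*Proof.* Statement 1 implies statement 2 by Theorem 3, with an observer-based reference controller. Statement 2 implies statement 3.

Now suppose $M=M^{\mathsf T}$. Choose coordinates in which $B=[I\ \ 0]^{\mathsf T}$ and $\hat C=[M\ \ L]$. For $\gamma>0$, let

$$P=\begin{bmatrix}M&L\\L^{\mathsf T}&-I/\gamma\end{bmatrix}.$$

Then $PB=\hat C^{\mathsf T}$, and $P$ has a negative eigenvalue. It is invertible exactly when $\det(M+\gamma LL^{\mathsf T})\ne0$.

This polynomial in $\gamma$ is nonzero at $\gamma=\mathrm j$. Indeed, if $(M+\mathrm jLL^{\mathsf T})\xi=0$, multiplying by $\xi^*$ and taking imaginary parts gives $L^{\mathsf T}\xi=0$. Then $M\xi=0$, so $\hat C^{\mathsf T}\xi=0$ and $\xi=0$. Hence $P$ is invertible for some $\gamma>0$.

The open set $\{A:A^{\mathsf T}P+PA\prec0\}$ contains $-P^{-1}$, and minimality holds on an open dense part of it. For such $A$, $\frac{d}{dt}x^{\mathsf T}Px\le2u^{\mathsf T}Sy$. As in classical instability arguments [18], any $S$-passive controller gives

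$$x(T)^{\mathsf T}Px(T)\le x(0)^{\mathsf T}Px(0)+V(0)\qquad\forall T\ge0.$$

Choosing $x(0)$ to make the right side negative prevents convergence to zero. ∎

### B. The Markov Parameter is Nearly Symmetric

Theorems 1 and 4 show that an arbitrarily small asymmetry can change the answer. The next result gives the size of the schedule this requires.

**Theorem 5.** *Let $S=I$, and let $(A,B,C)$ be minimal with $CB=(CB)^{\mathsf T}\succ0$. Replace $C$ by $C_\epsilon=C+\epsilon C'$, where $C'B$ is nonsymmetric. Use controller (1) with $a>\max\{0,\operatorname{tr}A\}$.*

1. *For all sufficiently small $\epsilon\ne0$, there is an exponentially stabilizing periodic $v$ with $\sup_t\|v\|=O(1/|\epsilon|)$.*
2. *Suppose some symmetric $P\not\succeq0$ satisfies $PB=C^{\mathsf T}$ and $A^{\mathsf T}P+PA\preceq-2\beta I$, with $\beta>0$. Then every stabilizing $v$ satisfies*

$$\sup_t\|v\|>\frac{2\sqrt{a\beta}}{|\epsilon|\,\|C'\|}.$$

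*Proof.* For the second claim,

$$\tfrac{d}{dt}(x^{\mathsf T}Px+z^2)\le-2\beta\|x\|^2+2|\epsilon|\,\|C'\|\,\|v\|\,\|x\|\,|z|-2az^2.$$

If the stated inequality fails, the right side is nonpositive. A negative initial value of $x^{\mathsf T}Px+z^2$ then prevents convergence.

For the first claim, rescale inputs and outputs by $(CB)^{-1/2}$, so that $CB=I$. Choose $W\in\mathbb R^{m\times2}$ with orthonormal columns and with $M'=W^{\mathsf T}C'BW$ nonsymmetric. Split the plant state into $\operatorname{range}BW$ and $\ker W^{\mathsf T}C_\epsilon$, and use $\eta=W^{\mathsf T}C_\epsilon x$ as coordinates on the first part. All coordinates can be chosen continuously in $\epsilon$.

With $v=W\omega$ and the drift omitted, the second part is constant and

$$\dot\eta=-(I+\epsilon M')\omega z,\qquad \dot z=\omega^{\mathsf T}\eta,\qquad \tfrac{d}{dt}(\|\eta\|^2+z^2)=-2\epsilon\,\eta^{\mathsf T}M'\omega z. \tag{17}$$

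At $\epsilon=0$, these flows generate all rotations of $(\eta,z)\in\mathbb R^3$. Four rotations, with $\omega$ along the coordinate axes, carry $(0,0,1)$ around a loop on the upper hemisphere whose $\eta$ projection is a square of side $\sigma<1/2$. Their product is a rotation about the $z$ axis. Its angle is continuous in $\sigma$ and vanishes at $\sigma=0$, so it is a rational multiple of $2\pi$ for some $\sigma>0$.

Repeating this input a suitable number $k$ of times therefore gives a transition matrix

$$\Omega_\epsilon=I+\epsilon H+O(\epsilon^2),$$

where $H$ acts only on $(\eta,z)$. Since $\det\Omega_\epsilon=1$, $H$ is traceless. The last identity in (17) gives

$$H_{33}=k\oint\eta^{\mathsf T}M'\,d\eta=\pm k\sigma^2(M'_{12}-M'_{21})\ne0.$$

Thus $H$ has a nonzero symmetric part. The traceless symmetric $3\times3$ matrices form an irreducible representation of the rotation group. Hence $H$ and the skew-symmetric matrices generate $\mathfrak{sl}(3)$.

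Consider $\mathcal F=\{F_0+X_v+\gamma H:v\in\mathbb R^m,\ \gamma\in\mathbb R\}$ at $\epsilon=0$. Its algebra $\mathfrak g$ contains this copy of $\mathfrak{sl}(3)$. A common invariant subspace is invariant under $bc=E_{31}E_{13}$, and therefore under $bq_v=bcX_v$ and $p_vc=-X_vbc$. Irreducibility follows as in Theorem 1.

Since $\operatorname{tr}F_0<0$, Lemma 4 gives a transition matrix $\lambda I$ with $0<\lambda<1$. By the Lie product formula, some fixed finite product of factors $e^{t(F_0+X_v)}$, with $t\ge0$, and $e^{\gamma H}$ has norm less than one.

Factors of the first kind are limits of actual transition matrices as $\epsilon\to0$. For the second kind, $\Omega_\epsilon^{\lfloor\gamma/\epsilon\rfloor}\to e^{\gamma H}$. Negative powers are obtained by reversing the order and sign of the input. Executing these $O(1/|\epsilon|)$ factors in a time $\delta$ requires $\|v\|=O(1/(\delta|\epsilon|))$.

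The intermediate drift-free transition matrices are bounded uniformly in $\epsilon$ and $\delta$. By Lemma 5, the drift contributes an error $O(\delta)$. Fix $\delta$ small and then take $|\epsilon|$ small. The full transition matrix has norm less than one, and periodic repetition proves the claim. ∎

### C. The Controller is Time-Invariant

Corollary 1 fails without scheduling, even for controllers of unlimited order. The argument is of the parity type used in [19]. Let $S=I$ and $G(s)=C(sI-A)^{-1}B$. Suppose some $s_0>0$ satisfies

$$\det(s_0I-A)<0,\qquad G(s_0)+G(s_0)^{\mathsf T}\succ0.$$

These conditions are open, and they hold for $G(s)=\operatorname{diag}(1/(1-s),1/(1+s))$ with $s_0=1/2$.

A stabilizing passive LTI controller $K(s)$ would have no modes in the open right half-plane, and would satisfy $K(s_0)+K(s_0)^{\mathsf T}\succeq0$. A real matrix with positive definite symmetric part has positive determinant. The monic closed-loop polynomial

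$$\det(sI-A)\,\det(sI-A_K)\,\det G(s)\,\det\left(G(s)^{-1}+K(s)\right)$$

would therefore be negative at $s_0$. It would then have a positive root, which is a contradiction.

### D. Strict Passivity and Robustness

Adding $\delta I$ to both scheduling matrices preserves (5). For small $\delta\ne0$, it preserves the stability obtained in Theorems 1 and 2 and makes every scheduling matrix invertible. The schedules can thus be made strongly active in the sense of [7]. If the subcontrollers are output strictly passive or very strictly passive, the results of [7] give the same property for the stabilizing controller.

Theorem 1 also implies that, under its hypotheses, some periodic schedule destabilizes the loop. A guarantee covering all bounded schedules therefore has no margin against perturbations that make $M$ nonsymmetric.

## VI. Application Example

### A. Properties of the Plant

Consider a three-link manipulator of the kind used in [7], now mounted in a vertical plane with no proportional prewrap. Its linearization about the upright position is

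$$M_0\ddot\theta+D\dot\theta-K_g\theta=u,\qquad y=\Gamma\dot\theta,\qquad \Gamma=\operatorname{diag}(1+\epsilon,1,1).$$

The mass matrix $M_0$, damping matrix $D=\operatorname{diag}(d_1,d_2,d_3)$, and gravity matrix $K_g$ are positive definite. Only joint rates are measured, and $\epsilon>-1$ is a known gain mismatch in the first sensor.

The plant is fully actuated and $K_g$ is invertible, so it is minimal. Also, $\operatorname{tr}A=-\operatorname{tr}(M_0^{-1}D)<0$. The first joint is inertially coupled to the others, so $CB=\Gamma M_0^{-1}$ is invertible and nonsymmetric for $\epsilon\ne0$.

### B. Stabilization by Scheduling Matrices

For $\epsilon\ne0$, Theorem 1 shows that the subcontroller $I/(s+a)$, or a single lag, can be scheduled to balance the manipulator for any $a>0$. For small $\epsilon\ne0$, Theorem 2 shows that the static subcontroller $I$ also suffices. By the linearization theorem [20], the same schedules make the upright equilibrium of the nonlinear model locally exponentially stable.

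### C. Comparison

The following statements concern the linearized plant. The indefinite form $E=\dot\theta^{\mathsf T}M_0\dot\theta-\theta^{\mathsf T}K_g\theta$ satisfies $\dot E=-2\dot\theta^{\mathsf T}D\dot\theta+2u^{\mathsf T}\dot\theta$.

- *Matched sensors.* If $\epsilon=0$, no passive controller stabilizes the plant, by the argument of Theorem 4.
- *Scalar scheduling.* Suppose diagonal passive LTI subcontrollers, such as $I/(s+a)$ or $I$, are scheduled by scalars. Each channel is then passive by itself. From a zero controller state, $\int_0^Tu_j\dot\theta_j\,dt\le0$ for each $j$, so $E(T)\le E(0)$. Stabilization is impossible for every $\epsilon$ and any number of such subcontrollers.
- *Passive LTI control.* Since $CA^{-1}B=0$, a Schur complement gives the closed-loop characteristic polynomial at zero as $\det(-A)\det(-A_K)$. The first factor is $\det(-M_0^{-1}K_g)<0$. The second would be nonnegative for a stabilizing passive controller, so none exists.

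Finally, with controller (1),

$$\tfrac{d}{dt}(E+z^2)=-2\dot\theta^{\mathsf T}D\dot\theta-2az^2+2\epsilon v_1z\dot\theta_1.$$

Stabilization thus requires $\sup_t|v_1|>2\sqrt{ad_1}/|\epsilon|$. Theorem 5 shows that the order $1/|\epsilon|$ is attained.

## VII. Closing Remarks

For almost every strictly proper linear plant with at least two channels and two states, matrix-scheduling makes a passive controller sufficient for stabilization. With given minimal strictly proper subcontrollers, the determinant is the only restriction on the closed-loop transition matrix. Under uniform asymmetry of $SCB$, a fixed bank of lags also approximates the disturbance-to-state response of unconstrained linear controllers on time-varying plants.

The schedules depend on a plant model and may be large and fast. Control effort, sensor noise, and plant feedthrough have not been treated. When $SCB$ is symmetric, Theorem 4 exhibits plants that passive control cannot stabilize, but it does not classify them.

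## Appendix

**Lemma 4.** *Let $\mathcal F\subset\mathbb R^{\nu\times\nu}$ be irreducible and let $\mathbb R^\nu=Y\oplus Z$. Suppose $\mathfrak g$ contains $\operatorname{diag}(H,0)$ either for all traceless $H$ with $\dim Y=3$, or for all $H$ with $\dim Y=2$. For every $T>0$ and every $\Psi$ with $\det\Psi>0$, there is a $\lambda>0$ such that $(\lambda\Psi,T)\in\mathcal R$.*

*Proof.* Write matrices in blocks relative to $Y\oplus Z$.

*Step 1: isolating the off-diagonal blocks.* Let $(X,\tau)\in\mathcal W$. After adding an element of $\mathfrak g$, $X_{11}$ may be assumed to be a multiple of $I$. Let $\Lambda_r$ be $\operatorname{diag}(r^2,1/r,1/r)$ or $\operatorname{diag}(r^2,1/r)$, according to $\dim Y$. Take $g=g_0\Lambda_rg_1$, where $\det g_0=\det g_1=1$.

Conjugation by $\operatorname{diag}(g,I)$ preserves $\mathcal W$. It fixes the diagonal blocks of $X$ and replaces the others by $gX_{12}$ and $X_{21}g^{-1}$. Divide by $r^2$ and let $r\to\infty$. Since $\|g^{-1}\|=O(r)$, only the block $g_0E_{11}g_1X_{12}$ survives, and the duration tends to zero.

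Every rank-one matrix has the form $g_0E_{11}g_1$. Taking sums, and repeating the argument with $\Lambda_r^{-1}$, gives

$$\begin{bmatrix}0&HX_{12}\\0&0\end{bmatrix}\in\mathfrak g,\qquad \begin{bmatrix}0&0\\X_{21}H&0\end{bmatrix}\in\mathfrak g\qquad\text{for all }H. \tag{18}$$

*Step 2: generating $\mathfrak{sl}(\nu)$.* Define the subspace

$$U=\left\{\xi\in Z:\begin{bmatrix}0&0\\ \xi\eta&0\end{bmatrix}\in\mathfrak g\text{ for every row }\eta\text{ on }Y\right\}.$$

By (18), the range of $X_{21}$ lies in $U$ for every $(X,\tau)\in\mathcal W$. For $\xi\in U$ and $\eta\ne0$, conjugate $X$ by the exponential of the displayed matrix. The new lower-left block is

$$X_{21}+\xi\eta X_{11}-\xi\eta X_{12}\xi\eta-X_{22}\xi\eta.$$

Its range also lies in $U$, so $X_{22}\xi\in U$. Hence $Y\oplus U$ is invariant under $\mathcal F$, and irreducibility gives $U=Z$.

Thus $\mathfrak g$ contains every lower-left block. The same argument for the transposed family gives every upper-right block. These blocks and the traceless matrices on $Y$ generate $\mathfrak{sl}(\nu)$.

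*Step 3: exact assignment.* Let $\mathcal R^\circ$ be the image of $\mathcal R$ under

$$(\Psi,t)\mapsto\left((\det\Psi)^{-1/\nu}\Psi,\ t\right).$$

It is the subsemigroup of $SL(\nu)\times\mathbb R$ generated by $(e^{tF^\circ},t)$, where $F^\circ=F-(\operatorname{tr}F/\nu)I$. By Step 2, its closure contains $SL(\nu)\times\{0\}$, and therefore $SL(\nu)\times[0,\infty)$.

Let $\mathfrak l$ be the Lie algebra generated by the pairs $(F^\circ,1)$. It is invariant under conjugation by $\mathcal R^\circ$, and by continuity under $SL(\nu)$. It therefore contains $([X,F^\circ],0)$ for every traceless $X$. Some $F^\circ$ is nonzero by irreducibility, so $\mathfrak l$ meets $\mathfrak{sl}(\nu)\times\{0\}$ in a nonzero ideal. Since $\mathfrak{sl}(\nu)$ is simple, $\mathfrak l=\mathfrak{sl}(\nu)\oplus\mathbb R$.

By Theorem 6, $\mathcal R^\circ$ contains a nonempty open set $O$ whose durations are all less than $T$. For $\Psi\in SL(\nu)$, the set $(\Psi,T)O^{-1}$ is open in $SL(\nu)\times(0,\infty)$, so it meets $\mathcal R^\circ$. Consequently, $(\Psi,T)\in\mathcal R^\circ O\subset\mathcal R^\circ$. ∎

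**Lemma 5.** *Suppose the transition matrices of $\dot\xi=X(t)\xi$ on an interval satisfy $\|\Psi_0(t,\tau)\|\le k$ for $t\ge\tau$. If $\int\|E(t)\|\,dt\le\delta$ on that interval, the transition matrices $\Psi$ of $X+E$ satisfy $\|\Psi-\Psi_0\|\le k(e^{k\delta}-1)$.*

*Proof.* Variation of constants gives

$$\Psi(t,\tau)-\Psi_0(t,\tau)=\int_\tau^t\Psi_0(t,s)E(s)\Psi(s,\tau)\,ds.$$

Grönwall's inequality gives $\|\Psi(s,\tau)\|\le k\exp\left(k\int_\tau^s\|E\|\right)$. Substitution proves the bound. ∎

**Theorem 6 (Krener; see [21, Ch. 8]).** *Suppose the Lie algebra generated by a family of smooth vector fields spans the tangent space at every point. Then each point lies in the closure of the interior of the set reachable from it by finitely many forward flows of the family.*
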